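\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newcommand{\tmax}{t_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Sliding Window Selection for Arbitrary Costs:\\ Linear Time and a Sharp Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliding window selection speeds up Pareto optimization by letting the cost of the parent grow with time. Existing analyses stop the window at every cost value, so they need integer costs and give pseudo-polynomial bounds. We ask what the window achieves if it crosses the whole cost range in a linear number of steps. For a monotone objective on $n$ items with submodularity ratio $\alpha$ and arbitrary real costs, we prove that mutating the best individual behind the window gives the ratio $\alpha/(1+\alpha)-\eps$ within $O(n)$ evaluations, for fixed $\alpha$ and $\eps$. For submodular functions under a knapsack constraint, $O(n\log(1/\eps))$ evaluations give the ratio $1/2-\eps$. This improves the best previous bound for any algorithm by a factor of $1/\eps$. The ratio is sharp for every $\alpha$: any parent selection that uses only the costs and the order of the feasible objective values needs $\Omega(n^2)$ evaluations to exceed it by a constant. We also show that the original selection rule can need exponential time for any constant ratio.
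\end{abstract}

\section{Introduction}

Choosing a valuable subset of $n$ items within a cost budget $B$ is a basic task in coverage, sensor placement and feature selection. The value is usually monotone and at least approximately submodular. For a submodular objective and linear costs, the optimal polynomial-time ratio is $1-1/e$ \cite{Sviridenko}. It can be reached with $O(n^2)$ evaluations \cite{Jiang}, and up to an error $\eps$ with $(1/\eps)^{O(1/\eps^4)}n\log n$ evaluations \cite{EneNguyen}. The best linear-time result we know of is due to Li, Feldman, Kazemi and Karbasi \cite{Li}, who obtain $1/2-\eps$ deterministically with $O(n\eps^{-1}\log(1/\eps))$ evaluations. All these algorithms compute with the numerical gains of the items.

Pareto optimization does without such computations. It treats value and cost as two objectives, keeps the non-dominated solutions, and mutates one of them in each step \cite{FriedrichNeumann}. Qian, Shi, Yu and Tang \cite{Qian} proved that the resulting algorithm GSEMO reaches the ratio $\frac{\alpha}{2}(1-e^{-\alpha})$ for objectives of submodularity ratio $\alpha$ and general monotone costs. Their runtime bound is $O(nBP_{\max}/\delta)$, where $P_{\max}$ is the largest population size and $\delta$ the smallest marginal cost. Later algorithms obtain this ratio in polynomial time by using numerical combinations of value and cost \cite{EAMC,FPOMC}. In the same way, Zhu, Basu and Pavan \cite{Zhu} obtain the ratio $1/2$ for $\alpha=1$ and linear costs in $O(nK)$ iterations, where $K$ is the largest size of a feasible set.

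Neumann and Witt \cite{NW23} proposed to keep plain dominance and to change only the choice of the parent. Their algorithm SW-GSEMO takes the parent from a window of cost values that slides from $0$ to $B$. The analysis lets the window rest on each cost value until one specific bit flip has occurred with high probability. It therefore assumes integer costs, and the stated bound is $O(n(B/\delta)\log(n+B/\delta))$. Their experiments, in contrast, succeed with real costs and with windows that move much faster than the analysis permits.

\subsection{Our contribution}

We ask whether the window has to stop at all on its way. What does it guarantee if it crosses $[0,B]$ in $O(n)$ steps, however many cost values and trade-offs lie in between?

We answer this for the rule that mutates the best individual whose cost does not exceed the position of the window. We call the algorithm Trailing Window GSEMO (TW-GSEMO). The upper bounds below are stated for constant success probability. A further factor $L$ reduces the failure probability to $e^{-L}$.
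\begin{itemize}
\item For every real-valued monotone cost function, TW-GSEMO reaches the ratio $(1-\eps)\frac{\alpha}{1+\alpha}$ within $O(\frac{n}{\alpha\eps}\log\frac{e}{\eps})$ evaluations (Theorem~\ref{thm:general}). The bound does not depend on $B$, $\delta$, $K$ or $P_{\max}$. The ratio $\alpha/(1+\alpha)$ exceeds $\frac{\alpha}{2}(1-e^{-\alpha})$ for every $\alpha$, and is linear instead of quadratic in $\alpha$ as $\alpha\to0$. As in earlier work, non-linear costs require a restricted optimum as the benchmark.
\item For submodular functions and linear costs, $O(n\log\frac{e}{\eps})$ evaluations give the ratio $1/2-\eps$ (Theorem~\ref{thm:knapsack}). At the price of randomization, this improves the dependence on $\eps$ in \cite{Li} exponentially. An accelerating window gives the full ratio $1/2$ for each budget up to $B$ in one run of length $O(n\log(2+B/\delta))$ (Theorem~\ref{thm:geometric}).
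\item The ratio $\alpha/(1+\alpha)$ is the exact threshold for subquadratic time. Exceeding it by a constant takes $\Omega(n^2)$ mutations for every parent selection that sees only the costs and the order of the feasible objective values (Theorem~\ref{thm:barrier}).
\item GSEMO and the unmodified SW-GSEMO can need $2^{\Omega(n)}$ evaluations for any constant ratio, even if value and cost are linear (Theorem~\ref{thm:exponential}). The example also shows that Theorem~2 of \cite{NW23} does not hold as stated for large $\delta$.
\end{itemize}

The selection rule itself is not new. Crawford \cite{Crawford} uses it for unit costs and obtains an expected ratio of $1-1/e-\eps$ with $O(n\log(1/\eps))$ evaluations. The archive-based algorithm of Neumann and Rudolph \cite{NeumannRudolph} follows the same principle with a bound that grows in epochs. Non-uniform window speeds and another treatment of empty windows appear in \cite{NW24}. Our proofs borrow two ideas. Every item of an optimal solution counts as a useful mutation, as in \cite{Mirzasoleiman,Crawford}, and the costliest optimal item is set aside, as in the analysis of Greedy+Max \cite{Yaroslavtsev}. What we add is an analysis without phases. We track the lead of the population over the window, which reduces the runtime analysis to a deterministic condition on the instance.

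Section~\ref{sec:prelim} fixes the problem and Section~\ref{sec:alg} describes the algorithms. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}, and then conclude.

\section{Preliminaries}
\label{sec:prelim}

We identify a search point $x\in\{0,1\}^n$ with a subset of a ground set $V$ of $n$ items, and write $x+v$ for $x\cup\{v\}$. The objective $f\colon 2^V\to\R_{\ge0}$ and the cost $c\colon 2^V\to\R_{\ge0}$ are monotone, and $c(\emptyset)=0$. A set $x$ is \emph{feasible} if $c(x)\le B$, where $B>0$. We write $f(A\mid x)=f(x\cup A)-f(x)$ and $f(v\mid x)=f(\{v\}\mid x)$, and likewise for other set functions.

\begin{definition}[\cite{ZhangVorobeychik,Qian}]
Let $0<\alpha\le1$. The function $f$ has submodularity ratio at least $\alpha$ if $f(v\mid x)\ge\alpha f(v\mid y)$ for all $x\subseteq y$ and $v\notin y$. It is submodular if this holds for $\alpha=1$.
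\end{definition}

Adding the items of a set $A$ one at a time shows that, for all $x\subseteq y$,
\begin{equation}\label{eq:ratio}
\sum_{v\in A}f(v\mid x)\ge\alpha f(A\mid y)
\qquad\text{and}\qquad
f(A\mid x)\ge\alpha f(A\mid y).
\end{equation}

\begin{definition}
The weight of an item is $w_v=\max_x c(v\mid x)$, and $w(A)=\sum_{v\in A}w_v$. We set $\OPT(B)=\max\{f(O)\mid w(O)\le B\}$.
\end{definition}

If $c$ is linear, we speak of a \emph{knapsack constraint}. Then $w=c$, and $\OPT(B)$ is the true optimum. For other costs we have $w\ge c$, so the benchmark is restricted. The guarantees in \cite{ZhangVorobeychik,Qian} also refer to a restricted optimum. There the budget is reduced by a curvature-dependent factor in order to bound the sum of the marginal costs.

A point $x$ \emph{weakly dominates} $y$ if $f(x)\ge f(y)$ and $c(x)\le c(y)$. It \emph{strictly dominates} $y$ if, in addition, one of the inequalities is strict. Runtime is the number of offspring, each of which needs one evaluation of $f$ and $c$. Throughout, $L\ge1$ is a real parameter that controls the failure probability.

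\section{Trailing Window GSEMO}
\label{sec:alg}

All algorithms in this paper start from $P=\{\emptyset\}$ and update the population as in Algorithm~\ref{alg:tw}. They differ in the choice of the parent. GSEMO chooses it uniformly from $P$. In step $t$, SW-GSEMO \cite{NW23} computes $\hat c=tB/\tmax$ and chooses uniformly among the individuals with cost in $[\lfloor\hat c\rfloor,\lceil\hat c\rceil]$. If there are none, it chooses uniformly from $P$. TW-GSEMO follows a fixed \emph{schedule} $0=b_0\le b_1\le\dots\le b_{\tmax}=B$ and chooses the best individual of cost at most $b_t$.

\begin{algorithm}[ht]
$P\leftarrow\{\emptyset\}$\;
\For{$t=1,\dots,\tmax$}{
$x\leftarrow\arg\max\{f(z)\mid z\in P,\ c(z)\le b_t\}$\;
$y\leftarrow\text{mutate}(x)$\;
\If{$c(y)\le B$ and no member of $P$ strictly dominates $y$}{
remove from $P$ all points weakly dominated by $y$, and insert $y$\;}}
\caption{Trailing Window GSEMO (TW-GSEMO)}\label{alg:tw}
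\end{algorithm}

Unless stated otherwise, we use the \emph{linear schedule}
\[
b_t=B\cdot\max\{0,\ 2t/\tmax-1\}.
\]
The window waits at $0$ for half of the run, which allows single expensive items to be found. It then moves at constant speed.

Mutation flips each bit independently with probability $1/n$. All results also hold for the variant from \cite{NW23} that repeats this until some bit has flipped. The upper bounds use only two facts. First, each one-bit flip has probability at least $1/(en)$. Second, every feasible point generated so far is weakly dominated by a member of $P$. In particular, $P$ always contains a point of cost $0$, so the parent exists.

\section{Linear Runtime Bounds for TW-GSEMO}
\label{sec:upper}

The analyses in \cite{Qian,NW23} follow a chain of greedy steps, each of which has to succeed. With only $O(n)$ steps in total, most of these steps may never be tried. We instead allow the population to lose ground while it waits for a good mutation, and show that its successes make up for the waiting.

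In this section, $B'\le B$ is a budget that the algorithm need not know. We say that a run \emph{reaches $\rho$ under $B'$} if its final population contains a point $y$ with $c(y)\le B'$ and $f(y)\ge\rho$. Single items are handled by the initial wait.

\begin{lemma}\label{lem:single}
Let $w_o\le B'$, and let $b_t=0$ in at least $enL$ steps. Then TW-GSEMO reaches $f(\{o\})$ under $B'$ with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
In each of these steps the parent $x$ has cost $0$, so $c(x+o)\le B'$ and $f(x+o)\ge f(\{o\})$. Either $o\in x$, or the step creates $x+o$ with probability at least $1/(en)$.
\end{proof}

\subsection{Staying Ahead of the Window}

In the next definition, $\varphi(\theta)$ is the cost that we are willing to pay for the value $\theta$.

\begin{definition}
Let $\rho,\sigma>0$ and $D\le B'$. Let $\varphi\colon[0,\rho)\to[0,D-\sigma]$ be non-decreasing, and put $\varphi(\theta)=\infty$ for $\theta\ge\rho$. For $f(x)<\rho$, the surplus of an item $v$ is
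\[
s_v(x)=\max\{0,\ \varphi(f(x+v))-\varphi(f(x))-c(v\mid x)\}.
\]
We call $\varphi$ a guide to $\rho$ under $B'$, with margin $\sigma$ and range $D$, if every $x$ with $f(x)<\rho$ and $c(x)\le\varphi(f(x))+\sigma$ satisfies
\begin{equation}\label{eq:guide}
\sum_{v\colon c(x+v)\le B'}s_v(x)\ge\sigma .
\end{equation}
\end{definition}

It does not matter whether the surplus comes from one large item or from many small ones. This is why the number of items in a solution disappears from our bounds. The following proof uses an exponential potential, as is usual in drift analysis \cite{Hajek}.

\begin{lemma}\label{lem:guide}
Suppose there is a guide to $\rho$ under $B'$ with margin $\sigma$ and range $D$. Suppose that $b_{t+1}-b_t\le h:=\sigma/(7nL)$ whenever $b_t<D$. Then TW-GSEMO reaches $\rho$ under $B'$ with probability at least $1-e^{-L}$. For the linear schedule, $\tmax\ge14nLB/\sigma$ is sufficient.
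\end{lemma}

\begin{proof}
Let $P_t$ be the population after $t$ steps. We define its lead as
\[
\Psi_t=\max\bigl\{\varphi(f(y))-\max\{c(y),b_t\}\ \big|\ y\in P_t,\ c(y)\le B'\bigr\}.
\]
Since $\varphi$ is non-decreasing, we may equally take the maximum over all points of cost at most $B'$ generated so far. We have $\Psi_0\ge0$, and $\Psi_t=\infty$ means that the target has been reached.

Let $\tau$ be the first time with $\Psi_t=\infty$ or $\Psi_t\le-\sigma/2$. For $t<\tau$ we have $-\sigma/2<\Psi_t\le D-\sigma-b_t$, and so $b_t<D-\sigma/2$. This shows that $\tau\le\tmax$, and that $b_{t+1}\le b_t+h<D\le B'$ for all $t<\tau$.

Fix the history up to a time $t<\tau$, and let $y$ attain $\Psi_t$. If $c(y)>b_{t+1}$, then $\Psi_{t+1}\ge\Psi_t$. Otherwise the parent $x$ of step $t+1$ satisfies $c(x)\le b_{t+1}$ and $f(y)\le f(x)<\rho$. Hence
\[
\varphi(f(x))-b_{t+1}\ge\varphi(f(y))-b_t-h\ge\Psi_t-h>-\sigma .
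\]
It follows that $\Psi_{t+1}\ge\Psi_t-h$ whatever the offspring is, and that \eqref{eq:guide} applies to $x$. Moreover, $\max\{c(x+v),b_{t+1}\}\le b_{t+1}+c(v\mid x)$. An offspring $x+v$ of cost at most $B'$ therefore gives $\Psi_{t+1}\ge\Psi_t-h+s_v(x)$.

Let $\kappa=2L/\sigma$. Items of $x$ have surplus $0$. For $v\notin x$, the events that the offspring is $x+v$ are disjoint and have probability at least $1/(en)$ each. The function $z\mapsto1-e^{-\kappa z}$ is increasing and subadditive on $[0,\infty]$. Using \eqref{eq:guide} and $\kappa\sigma\ge2$, we obtain
\begin{align*}
\mathrm{E}\bigl[e^{-\kappa(\Psi_{t+1}-\Psi_t)}\bigr]
&\le e^{\kappa h}\Bigl(1-\frac1{en}\sum_{v\colon c(x+v)\le B'}\bigl(1-e^{-\kappa s_v(x)}\bigr)\Bigr)\\
&\le\exp\Bigl(\frac{2}{7n}-\frac{1-e^{-2}}{en}\Bigr)\le1 .
\end{align*}
Thus $e^{-\kappa\Psi_{\min\{t,\tau\}}}$ is a supermartingale with initial value at most $1$. Markov's inequality gives $\Pr(\Psi_\tau\le-\sigma/2)\le e^{-\kappa\sigma/2}=e^{-L}$. Finally, the linear schedule moves by at most $2B/\tmax$ per step.
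\end{proof}

Call $x$ \emph{unfinished} if $f(x)<\rho$ and there is no item $v$ with $c(x+v)\le B'$ and $f(x+v)\ge\rho$. Such an item would have infinite surplus, so \eqref{eq:guide} has to be checked only for unfinished points. All points that have to be checked satisfy $c(x)\le D$. We always use the following test.

\begin{lemma}\label{lem:test}
Let $f(x)<\rho$. Then \eqref{eq:guide} holds if there are a set $A$ and numbers $W,\lambda\ge0$ such that
\begin{enumerate}
\item[(i)] $c(x)+W\le B'$, and $w_v\le W$ for all $v\in A$;
\item[(ii)] $\varphi(\theta)-\varphi(f(x))\ge\min\{\lambda(\theta-f(x)),\,W+\sigma\}$ for all $\theta\ge f(x)$;
\item[(iii)] $\lambda\sum_{v\in A}f(v\mid x)\ge w(A)+\sigma$.
\end{enumerate}
Condition (ii) holds if $\varphi$ is convex and $\lambda$ is its right derivative at $f(x)$.
\end{lemma}

\begin{proof}
By (i), all items of $A$ appear in the sum \eqref{eq:guide}. If one of them has $\lambda f(v\mid x)\ge W+\sigma$, then its surplus is at least $\sigma$ by (ii). Otherwise (ii) gives $s_v(x)\ge\lambda f(v\mid x)-w_v$ for all $v\in A$, and we sum using (iii). The last claim is the tangent inequality for convex functions.
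\end{proof}

\subsection{General Cost Constraints}

For general monotone costs, the algorithms in \cite{ZhangVorobeychik,Qian,EAMC,FPOMC} guarantee the ratio $\frac\alpha2(1-e^{-\alpha})$, and their worst-case bounds are at least quadratic in $n$. The next theorem improves both the ratio and the runtime.

\begin{theorem}\label{thm:general}
Let $f$ be monotone with submodularity ratio at least $\alpha$, and let $c$ be any monotone cost function. Let $0<\eps<1$ and $\ell=1+\alpha^{-1}\ln(1/\eps)$. If $\tmax\ge56nL\ell/\eps$, then with probability at least $1-e^{-L}$, TW-GSEMO finds a feasible solution of value at least
\[
(1-\eps)\,\frac{\alpha}{1+\alpha}\,\OPT(B).
\]
\end{theorem}

\begin{proof}
Let $O$ attain $\OPT(B)$. We may assume that $O\ne\emptyset$ and $f(O)>0$, and we scale so that $B'=B=1$ and $f(O)=1$. Let $\beta=\alpha/(1+\alpha)$, so that $\alpha(1-\beta)=\beta$, and let $\rho=(1-\eps)\beta$. Choose $o\in O$ of maximum weight and put
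\[
R=O\setminus\{o\},\qquad a=1-w_o\ge w(R),\qquad a_0=\frac1{2\ell}.
\]
By Lemma~\ref{lem:single}, we may assume that $f(\{o\})<\rho$.

\emph{Case 1: $a\ge a_0$.} Let $\sigma=\eps a/2$ and $\varphi(\theta)=(a+\sigma)\theta/\beta$. On $[0,\rho)$ we have $\varphi+\sigma\le(1-\eps)a+2\sigma=a$, so we take $D=a$. Let $x$ be unfinished with $c(x)\le a$. Then $x+o$ is feasible, so $f(x+o)<\beta$. By \eqref{eq:ratio},
\[
\sum_{v\in R}f(v\mid x)\ge\alpha f(R\mid x+o)\ge\alpha(1-\beta)=\beta .
\]
Lemma~\ref{lem:test} applies with $A=R$, $W=w_o$ and $\lambda=(a+\sigma)/\beta$.

\emph{Case 2: $a<a_0$.} By \eqref{eq:ratio}, $f(R)\ge f(R\mid\emptyset)\ge\alpha f(R\mid\{o\})\ge\beta$. Let $\sigma=a_0$ and
\[
\varphi(\theta)=\frac{2a_0}{\alpha}\ln\frac{\beta}{\beta-\theta}.
\]
This function is convex, and $\varphi+\sigma\le2a_0(\ell-1)+a_0=1-a_0$ on $[0,\rho)$. We take $D=1-a_0$. Every $x$ satisfies $\sum_{v\in R}f(v\mid x)\ge\alpha f(R\mid x)\ge\alpha(\beta-f(x))$. Since $2a_0\ge w(R)+\sigma$, Lemma~\ref{lem:test} applies with $A=R$, $W=a_0$ and $\lambda=2a_0/(\alpha(\beta-f(x)))$.

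In both cases we have a guide to $\rho$ with margin at least $\eps a_0/2=\eps/(4\ell)$. Lemma~\ref{lem:guide} completes the proof.
\end{proof}

\subsection{Knapsack Constraints}

For $\alpha=1$ and linear costs, Theorem~\ref{thm:general} matches the bound of Li et al.\ \cite{Li}. Its factor $1/\eps$ comes from Case~1, where the margin is obtained by lowering the target. We now show that a margin proportional to $a$ is available without lowering the target. The main observation is that a cheap set which does not help the costliest optimal item must help the other optimal items. The items of this cheap set can then be used as mutations as well.

\begin{lemma}\label{lem:half}
Let $f$ be monotone and submodular, and let $c$ be linear. Let $O\neq\emptyset$ satisfy $c(O)\le B'$ and $f(O)>0$. Let $o$ be a costliest item of $O$, and suppose that $a:=B'-c(o)>0$. Then there is a guide to $f(O)/2$ under $B'$ with margin $\sigma=a/1800$ and range $D\le1.05a$.
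\end{lemma}

\begin{proof}
We scale so that $B'=1$ and $f(O)=1$. Then $\rho=1/2$, and $R=O\setminus\{o\}$ has cost at most $a$. If $c(x)\le a$, then every single item of $O$ can be added to $x$ within the budget. In particular,
\begin{equation}\label{eq:half}
f(R\mid x)\ge f(R\mid x+o)>\tfrac12\quad\text{for all unfinished $x$ with $c(x)\le a$.}
\end{equation}
For these points, $A=R$ and $\lambda=2(a+\sigma)$ satisfy condition (iii) of Lemma~\ref{lem:test}. We distinguish four cases and define $\varphi$ on $[0,1/2)$ in each.

\emph{Case 1: $a\ge5/9$.} Let $\varphi$ be continuous with $\varphi(0)=0$, slope $\frac{20}{19}(1+\sigma)$ up to $1/20$, and slope $2(a+\sigma)$ afterwards. It is convex because $\frac{20}{19}<\frac{10}{9}\le2a$. Since $\frac1{19}\le0.095a$, we have
\[
\varphi+\sigma\le\tfrac1{19}+0.9a+2\sigma\le a=:D .
\]
We use Lemma~\ref{lem:test} with $W=c(o)$. If $f(x)<1/20$, we take $A=O$; condition (iii) holds because $f(O\mid x)\ge19/20$. Otherwise we take $A=R$ and use \eqref{eq:half}.

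\emph{Case 2: some $o'\in R$ has $c(o')>0.7a$.} The set $R'=R\setminus\{o'\}$ has cost at most $0.3a$. Put $d=1-f(\{o,o'\})\ge0$ and $q=0.3a+\sigma$. Define
\[
\varphi(\theta)=\begin{cases}2q\theta/d&\text{if }\theta<d,\\ 3q&\text{otherwise.}\end{cases}
\]
Then $\varphi+\sigma\le0.9a+4\sigma\le a=:D$. Let $x$ be unfinished with $c(x)\le a$. Submodularity gives
\[
f(x+o+o')\le f(x+o)+f(x+o')-f(x)<1-f(x).
\]
The left-hand side is at least $1-d$, so $f(x)<d$. (If $d=0$, there is thus no point to check.) The same inequality gives $f(R'\mid x)\ge f(R'\mid x+o+o')>f(x)$. Also, $f(R')\ge f(R'\mid\{o,o'\})=d$, so $f(R'\mid x)\ge d-f(x)$. Adding the two bounds yields $f(R'\mid x)\ge d/2$.

We apply Lemma~\ref{lem:test} with $A=R'$, $W=0.3a$ and $\lambda=2q/d$. Condition (i) holds because $W\le c(o)$. Condition (ii) holds because $\varphi$ jumps by $q=W+\sigma$ at $d$, if $d<1/2$. Condition (iii) holds because $\lambda d/2=q$.

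In the remaining cases, $a<5/9$ and every item of $R$ costs at most $0.7a$. Note that $1.8a<1$.

\emph{Case 3: every $Z\subseteq V$ with $c(Z)\le0.75a$ has $f(Z\cup R)\le0.52$.} Define
\[
\varphi(\theta)=\begin{cases}2(a+\sigma)\theta&\text{if }\theta<0.02,\\ 0.04(a+\sigma)+0.7a+\sigma&\text{otherwise.}\end{cases}
\]
Then $\varphi+\sigma\le0.74a+2.04\sigma\le0.75a=:D$. Let $x$ be unfinished with $c(x)\le D$. By \eqref{eq:half}, $f(x)+1/2<f(x\cup R)\le0.52$, so $f(x)<0.02$. Lemma~\ref{lem:test} applies with $A=R$, $W=0.7a$ and $\lambda=2(a+\sigma)$, since $c(x)+W\le1.45a<1$ and $\varphi$ jumps by $W+\sigma$ at $0.02$.

\emph{Case 4: some $Z\subseteq V$ has $c(Z)\le0.75a$ and $f(Z\cup R)>0.52$.} Let $\theta_1=\frac{a-\sigma}{2(a+\sigma)}$. Let $\varphi$ be continuous with $\varphi(0)=0$, slope $2(a+\sigma)$ up to $\theta_1$, and slope $90a$ afterwards. It is convex, and $\varphi(\theta_1)=a-\sigma$. Since $1/2-\theta_1\le\sigma/a$, we have
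\[
\varphi+\sigma\le a+90\sigma=1.05a=:D<1 .
\]
Let $x$ be unfinished with $c(x)\le\varphi(f(x))+\sigma$. If $f(x)<\theta_1$, then $c(x)\le a$, and we apply Lemma~\ref{lem:test} with $A=R$ and $W=c(o)$. Otherwise we take $A=Z\cup R$, $W=0.75a$ and $\lambda=90a$. Then $c(x)+W\le1.8a<1$, and
\[
\lambda f(A\mid x)\ge90a\cdot0.02=1.8a\ge c(A)+\sigma .\qedhere
\]
\end{proof}

The sets $O$ and $Z$ occur only in the analysis, and the algorithm is the same in all four cases. We have not tried to optimize the constants.

\begin{theorem}\label{thm:knapsack}
Consider TW-GSEMO on a monotone submodular function under a knapsack constraint with real costs. Each of the following statements holds with probability at least $1-e^{-L}$.
\begin{enumerate}
\item[(a)] If $0<\eps<1$ and $\tmax\ge50400\,nL\ln(e/\eps)$, it finds a $(1-\eps)/2$-approximation.
\item[(b)] If every item costs at most $(1-\gamma)B$ for some $\gamma>0$, and $\tmax\ge25200\,nL/\gamma$, it finds a $1/2$-approximation.
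\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of the proof of Theorem~\ref{thm:general} with $\alpha=1$, so that $a_0=1/(2\ln(e/\eps))$. If $a<a_0$, then either Lemma~\ref{lem:single} applies, or Case~2 of that proof gives a guide to $(1-\eps)/2$ with margin $a_0$. If $a\ge a_0$, then Lemma~\ref{lem:half} gives a guide to $1/2$ with margin at least $a_0/1800$. Now (a) follows from Lemma~\ref{lem:guide}. In (b) we have $a\ge\gamma$, and Lemmas~\ref{lem:half} and~\ref{lem:guide} apply directly.
\end{proof}

In Lemma~\ref{lem:half}, the margin is a constant fraction of the range. The window may therefore move at a speed proportional to its position. This removes $\eps$ and serves all smaller budgets in the same run. The parameter $B/\delta$ from \cite{Qian,NW23} then enters only through its logarithm.

\begin{theorem}\label{thm:geometric}
Let $f$ be monotone and submodular, and let $c$ be linear with item costs at least $\delta>0$. Put $b_t=0$ for $t\le\lceil enL\rceil$, and continue with
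\[
b_{t+1}=\min\Bigl\{B,\ b_t+\frac{b_t+\delta}{30000\,nL}\Bigr\}
\]
until $B$ is reached. Then $\tmax=O(nL\log(2+B/\delta))$. For each $B'\in[0,B]$, TW-GSEMO reaches $\OPT(B')/2$ under $B'$ with probability at least $1-e^{-L}$.
\end{theorem}

\begin{proof}
After the initial wait, $b_t+\delta$ grows by the factor $1+1/(30000nL)$ in every step but the last. This gives the bound on $\tmax$. Let $O$ be optimal for $B'$. If $O=\emptyset$ or $f(O)=0$, there is nothing to prove, and if $|O|=1$, we use Lemma~\ref{lem:single}. Otherwise Lemma~\ref{lem:half} applies with $a\ge\delta$. While $b_t<D\le1.05a$, the window moves by at most
\[
\frac{2.05a}{30000\,nL}\le\frac{a/1800}{7nL}
\]
per step, as Lemma~\ref{lem:guide} requires.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{The Ratio Is Sharp in Subquadratic Time}

One might hope for a better ratio from another speed, a wider window, several sweeps, or a window that reacts to the population. The following class contains all these variants.

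\begin{definition}
An order-based Pareto algorithm starts from $\emptyset$. In each step it chooses a feasible point generated earlier and mutates it as in Section~\ref{sec:alg}. The choice may be random. It may depend on $B$, the entire cost function, the sequence of points generated so far, and the order (including ties) of the $f$-values of the feasible ones. It does not depend on $f$ in any other way.
\end{definition}

GSEMO, SW-GSEMO and TW-GSEMO are order-based when infeasible offspring are discarded, as they are in Algorithm~\ref{alg:tw} and in Theorem~2 of \cite{NW23}.

\begin{theorem}\label{thm:barrier}
Let $0<\alpha\le1$, $\eps>0$, $T\ge1$, and let $n$ be even. For every order-based Pareto algorithm there is a monotone function of submodularity ratio at least $\alpha$, and a knapsack constraint with integer costs in $[n,2n]$, such that the algorithm finds an $(\frac{\alpha}{1+\alpha}+\eps)$-approximation within $T$ steps with probability at most $6T/n^2$.
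\end{theorem}

\begin{proof}
Let $m=n/2$ and $\beta=\alpha/(1+\alpha)$. The items are $u_1,\dots,u_m,v_1,\dots,v_m$, with
\[
c(u_i)=2m+i,\qquad c(v_j)=4m-j,\qquad B=6m .
\]
The feasible sets are the empty set, the singletons, the pairs $\{u_i,u_j\}$, and the pairs $\{u_i,v_j\}$ with $i\le j$. Give $u_i$ the rank $i$ and every $v_j$ the rank $m+1$. Let $r(x)$ be the largest rank in $x$, with $r(\emptyset)=0$. This function is monotone and submodular.

For $J\in\{1,\dots,m\}$, let $X_J=\{u_i\mid i\ge J\}\cup\{v_j\mid j\ne J\}$. Let $g_J(x)$ be $0$, $\beta$ or $1$ according to whether none, one or both of the conditions $x\cap X_J\ne\emptyset$ and $v_J\in x$ hold. Define
\[
f_J(x)=g_J(x)+\eps\,\frac{r(x)}{m+1}.
\]
If $x\subseteq y$ and $g_J(v\mid y)>0$, then $g_J(v\mid x)\ge\beta=\alpha(1-\beta)\ge\alpha g_J(v\mid y)$. Hence $f_J$ is monotone with submodularity ratio at least $\alpha$.

The pair $x_J=\{u_J,v_J\}$ is feasible and has value $1+\eps$. For every other feasible $x$, we have $g_J(x)=\beta$ if $r(x)\ge J$, and $g_J(x)=0$ otherwise. These points have value at most $\beta+\eps$, so $x_J$ is the only $(\beta+\eps)$-approximation. Moreover, $f_J$ orders them exactly as $r$ does.

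Now run the algorithm on the objective $r$. With the same random choices, the run on $f_J$ agrees with this run up to and including the first creation of $x_J$. The sum over $J$ of the success probabilities is therefore the expected number of distinct points among $x_1,\dots,x_m$ that the run on $r$ creates in $T$ steps.

A parent has at most two items, so at most one $x_j$ is at Hamming distance $1$ from it. The probability of creating some $x_j$ different from the parent is thus at most $1/n+m/n^2=3/(2n)$. Repeating empty mutations increases this by a factor less than $2$. The expected number above is at most $3T/n$, and some $J$ has success probability at most $3T/(nm)=6T/n^2$.
\end{proof}

For $\alpha=1$, the functions $f_J$ are weighted coverage functions.

\subsection{The Original Selection Rule}

Finally, we show that some change to the selection rule of SW-GSEMO is necessary. Large Pareto fronts are known to slow down GSEMO \cite{HorobaNeumann}. Our argument is in the spirit of Witt's family trees \cite{Witt}: under uniform selection from a growing population, all individuals stay close to the initial point. We use the edge-isoperimetric inequality for the hypercube, which states that any $N$ vertices span at most $\frac N2\log_2N$ edges \cite{Hart}.

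\begin{theorem}\label{thm:exponential}
For every $n\ge2$ there is an instance with $f=c$ linear, integer costs of $O(n)$ bits, smallest item cost $\delta$ and $B/\delta\le4n$, for which the following holds. If $N:=\tmax+1\le2^{n/2}$, then with probability at least $1-1/N$, all points created by GSEMO in $\tmax$ steps have value at most
\[
\frac{24\log_2N}{n}\,\OPT(B).
\]
The same holds for SW-GSEMO.
\end{theorem}

\begin{proof}
Let item $i\in\{1,\dots,n\}$ have cost and value $2^n(2^n+2^{i-1})$. These numbers lie in $[4^n,1.5\cdot4^n]$, and their subset sums are distinct. By Bertrand's postulate there is a prime $p$ with $4n2^n<p<8n2^n$. Let $B=p2^{n-1}$. Then $B/\delta\le4n$, every set is feasible, and $\OPT(B)\ge n4^n$.

For $1\le t\le\tmax$, the number $\hat c/2^n=tp/(2\tmax)$ is not an integer, because $p$ is coprime to $2\tmax$. Hence $\hat c$ has distance at least $2^n/(2\tmax)\ge1$ from every multiple of $2^n$. The window of SW-GSEMO is therefore always empty, and it suffices to analyze GSEMO.

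No point dominates a different point, so the population consists of all points created so far. Let GSEMO run indefinitely, and let $M_k=\sum_{x\in P}2^{|x|}$ at the time when $|P|=k$. Repeating empty mutations does not change the distribution of the next new point, so we consider plain bit mutation.

Let $k<N$. By the isoperimetric inequality, a uniform member of $P$ has on average at least $n-\log_2k\ge n/2$ neighbors outside $P$. A step thus creates a new point with probability at least $1/(2e)$. The offspring $y$ of a parent $x$ satisfies $\mathrm{E}[2^{|y|}]\le2^{|x|}(1+1/n)^n\le e2^{|x|}$. Conditioned on $y$ being new, the expectation of $2^{|y|}$ is consequently at most $2e^2M_k/k$. We obtain
\[
\mathrm{E}[M_{k+1}]\le\Bigl(1+\frac{2e^2}{k}\Bigr)\mathrm{E}[M_k]\le\Bigl(\frac{k+1}{k}\Bigr)^{15}\mathrm{E}[M_k].
\]
As $M_1=1$, this gives $\mathrm{E}[M_N]\le N^{15}$. By Markov's inequality, with probability at least $1-1/N$ each of the first $N$ points has at most $16\log_2N$ items. Its value is then at most $24\cdot4^n\log_2N$.
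\end{proof}

On this instance, Theorem~2 in the May 2023 version of \cite{NW23} promises a constant ratio for $\tmax=\Theta(n^2\log n)$, whereas the ratio is $O((\log n)/n)$ with high probability. The reason is that the window spends about $\tmax/B$ steps on each integer, which is smaller by a factor of $\delta$ than the period used in that proof. Theorem~1 of \cite{NW23}, on uniform constraints, is not affected. By Theorem~\ref{thm:knapsack}(b), TW-GSEMO finds a $1/2$-approximation on the same instance within $O(n)$ steps with constant probability.

\section{Conclusions}

A sliding window needs neither integer costs nor a stop at each cost value. If the parent is the best individual behind the window, one sweep of linear length reaches every fixed ratio below $\alpha/(1+\alpha)$. No order-based selection rule reaches a fixed ratio above it in subquadratic time. For submodular functions under a knapsack constraint, the sweep needs only $O(n\log(1/\eps))$ evaluations for the ratio $1/2-\eps$.

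Our constants are large, and we have not evaluated the algorithm experimentally. The quadratic lower bound does not cover selection rules that read numerical objective values or keep infeasible individuals. We also leave open whether an order-based rule can reach exactly $1/2$ with $O(n)$ evaluations when single items may use almost the whole budget.

\end{document}
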